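\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\curlS}{\operatorname{curl}_{\Gamma}}
\newcommand{\curlh}{\operatorname{curl}_{\Gamma_h}}
\newcommand{\wto}{\rightharpoonup}

\begin{document}

\title[An area lower bound for eddy current boundary control]
{An Area Lower Bound for Boundary Control of Time-Harmonic Eddy Current
Equations on Approximate Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil and D\'iaz proved that N\'ed\'elec elements converge for eddy current
boundary control with surface curl regularization, on a polyhedron that is
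meshed exactly. We determine how far this extends when the domain is
approximated too. We assume that the computational polyhedra are images of a
Lipschitz domain under uniformly bi-Lipschitz maps tending to the identity,
that the meshes are shape regular, that the degree is fixed, and that both
regularization parameters are positive. Then the asymptotic relative error of
the optimal state, in the worst case over smooth targets, is at least the
relative excess of surface area. The scheme converges for all targets if and
only if the surface area converges. Along subsequences it solves a modified
control problem, whose worst-case relative error in the energy norm we compute
exactly. For a voxelized ball this error is $\sqrt3-1$, whatever the materials,
frequency and regularization parameters. On a polyhedron, the limits caused by
the geometry alone are precisely the problems in which the boundary carries a
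bounded measurable Riemannian metric dominating the Euclidean one.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Antil and D\'iaz \cite{AD} control the time-harmonic eddy current equations
through tangential boundary data, and penalize the $L^2$ norms of the control
and of its surface curl. They prove convergence of a N\'ed\'elec discretization
when the domain is a polyhedron filled exactly by the mesh
\cite[Sec.~4.5]{AD}. Conductors are seldom polyhedra. The test geometry in
\cite[Sec.~5]{AD} is a circular cylinder, and geometries obtained from images
come as unions of voxels. It is therefore natural to ask how far the
convergence theorem survives an approximation of the domain.

The obstacle is the regularization, whose two terms respond to the geometry in
different ways. The surface curl is a flux density, so its penalty decreases
when the same flux is spread over more area. The $L^2$ norm of a tangential
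field, viewed as a one-form, depends only on the conformal structure of the
surface. Small wrinkles can change both the area and the conformal structure.

Domain approximation in scalar boundary control has been studied for fitted
boundaries in \cite{CGM,CS,DGH}. For Maxwell's equations and Hilbert complexes,
\cite{AJ,HS} estimate the error caused by a geometry that converges together
with its tangent planes. The results closest to ours concern the scalar
Laplace--Beltrami operator. Hildebrandt, Polthier and Wardetzky \cite{HPW} show
that convergence of area, of normals and of this operator are equivalent for
polyhedral normal graphs converging to a smooth surface. Hoppe, Masamune and
Neukamm \cite{HMN} prove $H$-compactness on uniformly bi-Lipschitz families of
manifolds and compute limits for layered corrugations. Periodic graphs are
homogenized in \cite{DEPS}. We are not aware of an earlier lower bound,
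convergence criterion or classification of limits for the control problem of
\cite{AD} on approximate domains.

\subsection{Problem Setup}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain with boundary $\Gamma$
and outer normal $n$. Let $\mu,\kappa\in L^\infty(\R^3;\R^{3\times3})$ be
symmetric and uniformly positive definite, let $\omega\in\R\setminus\{0\}$ and
$\alpha,\beta>0$, and let $u_d\in L^2(\R^3;\mathbb C^3)$. The problem of
\cite{AD}, with the source current absorbed in the target as is done there, is
\begin{subequations}\label{eq:ocp}
\begin{equation}\label{eq:cost}
 \min_{u,z}\ \frac12\int_\Omega|u-u_d|^2
 +\frac12\int_\Gamma\bigl(\alpha|\curlS z|^2+\beta|z|^2\bigr)
\end{equation}
subject to
\begin{equation}\label{eq:state}
 \curl(\mu^{-1}\curl u)+\mathrm i\omega\kappa u=0\ \text{ in }\Omega,
 \qquad u\times n=z\times n\ \text{ on }\Gamma .
\end{equation}
\end{subequations}
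Let $(u_\circ,z_\circ)$ be its solution. Let $(u_h^\circ,z_h^\circ)$ be computed
by the scheme of \cite{AD} on a polyhedron $\Omega_h$ with boundary $\Gamma_h$.
We assume that $\Omega_h=\Phi_h(\Omega)$ for uniformly bi-Lipschitz maps
$\Phi_h\to\mathrm{id}$, that the meshes are shape regular, and that the degree is
fixed (Definition~\ref{def:adm}). The normals need not converge, and the mesh
size may be comparable to the size of the wrinkles. With states extended by
zero, our lower bound (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:main}
 \sup_{\substack{u_d\in C_c^\infty(\Omega)\\ u_\circ\ne0}}\ \limsup_{h\to0}
 \frac{\|u_h^\circ-u_\circ\|_{L^2(\R^3)}}{\|u_\circ\|_{L^2(\R^3)}}
 \ \ge\ \limsup_{h\to0}\frac{|\Gamma_h|}{|\Gamma|}-1 .
\end{equation}
Conversely, the scheme converges whenever $|\Gamma_h|\to|\Gamma|$.

Behind this is a description of the limits. Along a subsequence, the scheme
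converges to \eqref{eq:ocp} with the boundary integral replaced by
$r_{J,A}(z,z)$, where
\begin{equation}\label{eq:rJA}
 r_{J,A}(z,\xi):=\int_\Gamma\Bigl(\frac\alpha J\,\curlS z\,\overline{\curlS\xi}
 +\beta\,Az\cdot\bar\xi\Bigr).
\end{equation}
Here $J$ is the limiting area density, and the tensor $A$ satisfies
$0<A\le JI$ and $\det A\ge1$. In the energy norm, the worst-case relative error
of the limit control is exactly $\|J\|_{L^\infty}-1$
(Theorem~\ref{thm:exact}). This is $\sqrt3-1$ for a voxelized ball and $\sqrt2-1$
for a voxelized cylinder. On a voxelized octahedron, the lowest order scheme
converges to the original problem with $(\alpha,\beta)$ replaced by
$(\alpha/\sqrt3,2\beta/\sqrt3)$. If the problems on $\Omega_h$ are solved exactly,
then $\det A=1$. When $\Omega$ is a polyhedron, every bounded pair with
$0<A\le JI$ and $\det A=1$ occurs (Theorem~\ref{thm:metric}).

The construction of $A$ adapts the method of Murat and Tartar \cite{MT} to edge
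elements on varying surfaces. The determinant identity is the two-dimensional
duality of Keller \cite{Keller} and Dykhne \cite{Dykhne}. Lengthening a metric by
corrugation is an idea of Nash \cite{Nash} and Kuiper \cite{Kuiper}.

\medskip\noindent
{\bf Outline:} Section~\ref{s:not} introduces admissible approximations and
proves convergence of the state equation. Section~\ref{s:limit} identifies the
limit of the cost functional. Section~\ref{s:lower} contains the lower bound
and the convergence criterion. Section~\ref{s:ex} treats voxel meshes and
constructs approximations with a prescribed limit.

\section{Notation and preliminary results}\label{s:not}

Functions are complex valued unless stated otherwise. We write
$(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the $L^2(D)$ product and norm, and
$\|\cdot\|_{\curl,D}$ for the norm of $H(\curl;D)$. A Lipschitz domain is locally
the subgraph of a Lipschitz function. Constants hidden in $\lesssim$ do not
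depend on $h$. The form
\[
 a_D(u,v):=(\mu^{-1}\curl u,\curl v)_D+\mathrm i\omega(\kappa u,v)_D
\]
is bounded and satisfies $\|v\|_{\curl,D}^2\lesssim|a_D(v,v)|$, uniformly in $D$.

\medskip\noindent
{\bf Control space.} Let $L^2_t(\Gamma)$ be the space of square integrable
tangential fields. The surface curl is defined by
$\langle\curlS z,\varphi\rangle=(z,\nabla_\Gamma\varphi\times n)_\Gamma$ for
$\varphi\in H^1(\Gamma)$. We set
\[
 Z=Z(\Gamma):=\{z\in L^2_t(\Gamma):\curlS z\in L^2(\Gamma)\},
\]
with the graph norm. Taking $\varphi=1$ shows that the zero mean condition on
$\curlS z$ in \cite{AD} holds automatically. The trace
$\gamma_Tv=n\times(v\times n)$ maps $H(\curl;\Omega)$ onto the space
$H^{-1/2}(\curlS;\Gamma)$ of \cite{BCS}, in which $Z$ is compactly embedded. Since
fields in $H(\curl;\Omega)$ extend boundedly to $\R^3$, weak convergence in $Z$
implies convergence in the norm
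\[
 \|z\|_{\rm tr}:=\inf\{\|U\|_{\curl,\R^3}:\gamma_TU=z\}.
\]
The solution $Sz$ of \eqref{eq:state} satisfies
$\|Sz\|_{\curl,\Omega}\lesssim\|z\|_{\rm tr}$. The map $S$ is injective because
$\gamma_TSz=z$.

\subsection{Admissible approximations and tangential traces}

The index $h$ runs through a sequence tending to zero. We write $n_h$ and
$\gamma_T^h$ for the outer normal and the tangential trace on
$\Gamma_h=\partial\Omega_h$.

\begin{definition}\label{def:adm}
An \emph{admissible sequence} consists of Lipschitz domains
$\Omega_h=\Phi_h(\Omega)$, state spaces $X^h$ and control spaces $Z^h$. The maps
$\Phi_h:\R^3\to\R^3$ are $L$-bi-Lipschitz bijections, with $L$ independent of $h$,
and converge uniformly to the identity. The spaces are of one of two kinds.
\begin{itemize}
\item[(FE)] Each $\Omega_h$ is a polyhedron with a conforming tetrahedral mesh.
The meshes are uniformly shape regular, with element diameters $\lesssim h$. For
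fixed $0\le j\le k$, we take $X^h=\mathcal N_k^h$ and
$Z^h=\gamma_T^h\mathcal N^h_j$. Here $\mathcal N_k^h$ is the N\'ed\'elec space of
the first kind, and $k=0$ is the lowest order.
\item[(EX)] $X^h=H(\curl;\Omega_h)$ and $Z^h=Z(\Gamma_h)$.
\end{itemize}
\end{definition}

Case (FE) is the scheme of \cite{AD}, while (EX) isolates the effect of the
geometry. Put $X_0^h=X^h\cap H_0(\curl;\Omega_h)$. For $z_h\in Z^h$, let
$S_hz_h\in X^h$ be the field with trace $z_h$ such that
$a_{\Omega_h}(S_hz_h,v)=0$ for all $v\in X_0^h$. Set
\[
 r_h(z,\xi):=\alpha(\curlh z,\curlh\xi)_{\Gamma_h}+\beta(z,\xi)_{\Gamma_h}.
\]
The control $z_h^\circ$ is the unique minimizer of
$\frac12\|S_hz_h-u_d\|_{\Omega_h}^2+\frac12r_h(z_h,z_h)$ over $Z^h$, and
$u_h^\circ=S_hz_h^\circ$. Equivalently,
\begin{equation}\label{eq:opth}
 (u_h^\circ-u_d,S_h\xi_h)_{\Omega_h}+r_h(z_h^\circ,\xi_h)=0
 \qquad\forall\xi_h\in Z^h .
\end{equation}

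Let $J_h\in[L^{-2},L^2]$ be the Jacobian of $\Phi_h:\Gamma\to\Gamma_h$. For a
tangential field $z$ on $\Gamma_h$, let
$\hat z:=(D_\Gamma\Phi_h)^T(z\circ\Phi_h)$ be its pullback. The map $\Phi_h$
preserves orientation, being at bounded distance from the identity.
Bi-Lipschitz pullback of forms commutes with exterior derivatives, products and
traces; see, e.g., \cite{GMM}. In vector notation,
\begin{equation}\label{eq:pull}
\begin{gathered}
 \curlS\hat z=J_h\,(\curlh z)\circ\Phi_h,\qquad
 (\hat z\times\hat\xi)\cdot n=J_h\,\bigl((z\times\xi)\cdot n_h\bigr)\circ\Phi_h,\\
 \gamma_T^hU=z\iff\gamma_T\bigl(D\Phi_h^T\,(U\circ\Phi_h)\bigr)=\hat z .
\end{gathered}
\end{equation}
In particular $z\mapsto\hat z$ is an isomorphism $Z(\Gamma_h)\to Z$, uniformly
bounded in both directions. We write $z_h\wto z$ if $\hat z_h$ converges weakly
to $z$ in $Z$. If $J_h\to J$ weakly-$*$ in $L^\infty(\Gamma)$, then
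\begin{equation}\label{eq:area}
 \int_{\Gamma_h}\chi\to\int_\Gamma\chi J\qquad\forall\chi\in C(\R^3).
\end{equation}

Let $\Pi_h$ be the lowest order N\'ed\'elec interpolant in case (FE), and the
identity in case (EX). For smooth $V$, both $\Pi_hV-V$ and its curl tend to zero
uniformly on $\overline\Omega_h$. We refer to \cite{Monk} for the standard
properties of edge elements.

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(a)] For $z\in Z$ there are $V_m\in C_c^\infty(\R^3)$ with
$\gamma_TV_m\to z$ in $Z$ and $\|V_m\|_\Gamma+\|\curl V_m\|_\Gamma\lesssim\|z\|_Z$.
\item[(b)] For smooth $V$, we have $\gamma_T^h\Pi_hV\wto\gamma_TV$ and
$\limsup_h\|\gamma_T^h\Pi_hV\|_{Z(\Gamma_h)}\lesssim\|V\|_\Gamma+\|\curl V\|_\Gamma$.
\item[(c)] If $z_h\wto z$, $\xi_h\wto\xi$ and $\chi\in C(\R^3)$, then
$\int_{\Gamma_h}\chi\,(z_h\times\xi_h)\cdot n_h\to\int_\Gamma\chi\,(z\times\xi)\cdot n$.
\end{itemize}
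\end{lemma}

\begin{proof}
(a) By a partition of unity we may assume that $z$ is supported in one graph
chart $x'\mapsto(x',\phi(x'))$. Its pullback is a compactly supported planar field
in $L^2$ with curl in $L^2$. Let $\zeta_m$ be mollifications of that field. Take
$V_m=\eta(x_3)(\zeta_m(x'),0)$, where $\eta=1$ near the range of $\phi$ and $\eta$
cuts off the rest of $\Gamma$.

(b) We may replace $\Pi_hV$ by $V$. The bound follows from
$\curlh\gamma_T^hV=n_h\cdot\curl V$ and $J_h\le L^2$. The pullback of $\gamma_T^hV$
is $\sum_i(V_i\circ\Phi_h)\nabla_\Gamma\Phi_{h,i}$. The first factors converge
uniformly and the second ones weakly-$*$.

(c) Pull back to $\Gamma$ by \eqref{eq:pull}, and then to a chart. We obtain the
determinant of two planar fields which converge weakly in $L^2$ and whose curls
are bounded in $L^2$. By the div--curl lemma \cite{MT} it converges in
distributions to the determinant of the limits. It is bounded in $L^1$, and
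$\chi\circ\Phi_h\to\chi$ uniformly, so the claim follows.
\end{proof}

\subsection{Uniform estimates for the control spaces}

Below, $F$ and $E$ denote triangles and edges of the mesh on $\Gamma_h$, with
diameters $h_F$ and $h_E$. The degrees of freedom of $Z^h$ are the moments of the
tangential component against $\mathcal P_j(E)$ and the moments against
$\mathcal P_{j-1}(F)^2$. All finite element estimates that we use are local, so
their constants depend only on the degree and the shape regularity.

\begin{lemma}\label{lem:cut}
Let $\xi_h\in Z^h$, $\xi_h\wto\xi$ and $\chi\in C^\infty(\R^3)$. There are
$\eta_h\in Z^h$ with $\eta_h\wto\chi\xi$ and $\|\eta_h-\chi\xi_h\|_{\Gamma_h}\to0$.
\end{lemma}

\begin{proof}
In case (EX) take $\eta_h=\chi\xi_h$. In case (FE) let $\eta_h$ have the same
degrees of freedom as $\chi\xi_h$. On $F$ the interpolant reproduces
$\chi(x_F)\xi_h$, for any $x_F\in F$, and it is stable in the maximum norm. An
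inverse estimate thus gives $\|\eta_h-\chi\xi_h\|_F\lesssim h_F\|\xi_h\|_F$.
Moreover $\curlh\eta_h$ is the $L^2$ projection of $\curlh(\chi\xi_h)$ onto
piecewise polynomials of degree $j$, so it is bounded in $L^2$.
\end{proof}

\begin{lemma}\label{lem:curl}
Let $z_h\in Z^h$ be bounded in $Z(\Gamma_h)$, and put $q_h=\curlh z_h$. Suppose that
$|(q_h,\curlh\xi_h)_{\Gamma_h}|\lesssim\|\xi_h\|_{\Gamma_h}$ for all $\xi_h\in Z^h$.
Then $(q_h\circ\Phi_h)$ is precompact in $L^2(\Gamma)$, and its limit points belong
to $H^1(\Gamma)$.
\end{lemma}

\begin{proof}
In case (EX) the hypothesis says that $q_h\circ\Phi_h$ is bounded in
$H^1(\Gamma)$. In case (FE) we use a mesh dependent seminorm, as in \cite{LS}:
\[
 |q_h|_{1,h}^2:=\sum_F\|\nabla q_h\|_F^2+\sum_Eh_E^{-1}\|[q_h]\|_E^2 .
\]
Let $\xi_h\in Z^h$ have tangential component $h_E^{-1}[q_h]$ on each oriented edge
$E$, and the same interior moments as $\nabla q_h\times n_h$. Integration by parts
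gives $(q_h,\curlh\xi_h)_{\Gamma_h}=|q_h|_{1,h}^2$, and scaling gives
$\|\xi_h\|_{\Gamma_h}\lesssim|q_h|_{1,h}$. Hence $|q_h|_{1,h}\lesssim1$. Averaging
$q_h$ at the Lagrange nodes of degree $j+1$ gives a continuous $\tilde q_h$ with
$\|\nabla_{\Gamma_h}\tilde q_h\|_{\Gamma_h}+h^{-1}\|q_h-\tilde q_h\|_{\Gamma_h}
\lesssim|q_h|_{1,h}$; cf.~\cite{KP}. Now apply Rellich's theorem to
$\tilde q_h\circ\Phi_h$.
\end{proof}

For a fixed polyhedron the next lemma is due to Ainsworth, Guzm\'an and Sayas
\cite{AGS}. We need a constant that is uniform over the $\Omega_h$, so we give a
proof. It combines a regular decomposition in the manner of \cite{HX} with the
localization argument of \cite{Veeser}.

\begin{lemma}\label{lem:lift}
Every $z_h\in Z^h$ is the trace of some $U_h\in X^h$ with
$\|U_h\|_{\curl,\Omega_h}\lesssim\|\hat z_h\|_{\rm tr}$.
\end{lemma}

\begin{proof}
By \eqref{eq:pull} there is a field $U$ with $\gamma_T^hU=z_h$ and
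$\|U\|_{\curl,\R^3}\lesssim\|\hat z_h\|_{\rm tr}$. This settles (EX). In case (FE),
put $p=-(1-\Delta)^{-1}\operatorname{div}U$ and $V=U-\nabla p$. The Fourier transform
shows that $\|V\|_{H^1(\R^3)}+\|p\|_{H^1(\R^3)}\lesssim\|U\|_{\curl,\R^3}$.

Let $W_h\in\mathcal N_0^h$ be the N\'ed\'elec interpolant of the piecewise linear
Scott--Zhang interpolant \cite{SZ} of $V$, and put $\delta=\gamma_T^h(V-W_h)$. The
local approximation and trace estimates give
\begin{equation}\label{eq:delta}
 \|W_h\|^2_{\curl,\Omega_h}+\sum_Fh_F^{-1}\|\delta\|_F^2\lesssim\|V\|_{H^1(\R^3)}^2 .
\end{equation}
The field $y_h:=z_h-\gamma_T^hW_h\in Z^h$ equals $\nabla_{\Gamma_h}p+\delta$. In
particular $p|_{\Gamma_h}\in H^1(\Gamma_h)$.

On the local N\'ed\'elec space of $F$, the $L^2$ distances to
$\nabla\mathcal P_{j+1}(F)$ and to $\nabla H^1(F)$ are seminorms with the same
kernel. They are therefore equivalent, uniformly by scaling. Hence there is
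$\pi_F\in\mathcal P_{j+1}(F)$, with the same mean on $F$ as $p$, such that
\[
 \|y_h-\nabla\pi_F\|_F+\|\nabla_{\Gamma_h}(p-\pi_F)\|_F\lesssim\|\delta\|_F .
\]
The Poincar\'e, trace and inverse inequalities then give
\[
 \|p-\pi_F\|_F\lesssim h_F\|\delta\|_F,\qquad
 \|\pi_F-\pi_{F'}\|_{L^\infty(E)}\lesssim\|\delta\|_F+\|\delta\|_{F'}
 \quad\text{if }E=F\cap F'.
\]

Let $p_h$ be the Scott--Zhang interpolant of $p$ of degree $j+1$, in which each
boundary node $x$ uses a boundary triangle $F_x\ni x$. Then
$\|\nabla p_h\|_{\Omega_h}\lesssim\|\nabla p\|_{\Omega_h}$ and
$|p_h(x)-\pi_{F_x}(x)|\lesssim\|\delta\|_{F_x}$. Any two boundary triangles
containing $x$ are joined by a chain of boundedly many triangles, in which
neighbors share an edge through $x$. It follows that
$\|\nabla_{\Gamma_h}(p_h-\pi_F)\|_F\lesssim\sum_{F'\cap F\ne\emptyset}\|\delta\|_{F'}$.
By \eqref{eq:delta}, the field $d_h:=y_h-\nabla_{\Gamma_h}p_h\in Z^h$ satisfies
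$\sum_Fh_F^{-1}\|d_h\|_F^2\lesssim\|V\|^2_{H^1(\R^3)}$.

Extend $d_h$ to $D_h\in\mathcal N_j^h$ by setting the remaining degrees of freedom
to zero. Scaling gives $\|D_h\|_{\curl,\Omega_h}^2\lesssim\sum_Fh_F^{-1}\|d_h\|_F^2$.
Take $U_h=W_h+\nabla p_h+D_h$.
\end{proof}

\subsection{Convergence of the state equation}

\begin{lemma}\label{lem:state}
If $z_h\in Z^h$ and $z_h\wto z$, then $1_{\Omega_h}S_hz_h\to1_\Omega Sz$ and
$1_{\Omega_h}\curl S_hz_h\to1_\Omega\curl Sz$ in $L^2(\R^3)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:lift} and coercivity give
$\|S_hz_h\|_{\curl,\Omega_h}\lesssim\|\hat z_h\|_{\rm tr}$. So, for
$V\in C_c^\infty(\R^3)$,
\[
 \limsup_h\|S_h(z_h-\gamma_T^h\Pi_hV)\|_{\curl,\Omega_h}
 \lesssim\|z-\gamma_TV\|_{\rm tr}.
\]
By Lemma~\ref{lem:geo}(a) it suffices to treat $z_h=\gamma_T^h\Pi_hV$.

The fields $w_h=S_hz_h-\Pi_hV\in X_0^h$, extended by zero, are bounded in
$H(\curl;\R^3)$. Let $w$ be a weak limit point. It vanishes outside
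$\overline\Omega$, so $w\in H_0(\curl;\Omega)$. If $v\in C_c^\infty(\Omega)$, then
$\Pi_hv\in X_0^h$ for small $h$, and passing to the limit gives
$a_\Omega(w+V,v)=0$. Thus $w=Sz-V$, and the whole sequence converges weakly.
Finally, $e_h=w_h-\Pi_hv\in X_0^h$ satisfies
\[
 \|e_h\|_{\curl,\Omega_h}^2\lesssim|a_{\Omega_h}(\Pi_h(V+v),e_h)|
 \to|a_\Omega(V+v,w-v)|=|a_\Omega(w-v,w-v)| .
\]
Letting $v\to w$ in $H_0(\curl;\Omega)$ proves strong convergence.
\end{proof}

\section{Reduced cost functional and its limit}\label{s:limit}

\subsection{Limit of the regularization term}

By a \emph{pair} $(J,A)$ we mean a positive measurable function $J$ on $\Gamma$ and
a measurable field $A$ of real symmetric positive definite maps of the tangent
planes, such that $J^{\pm1}$ and $A^{\pm1}$ are bounded. Let
$Z^*\supset L_t^2(\Gamma)$ be the space of bounded conjugate linear functionals on
$Z$. For $\ell\in Z^*$, define $G_{J,A}\ell\in Z$ by
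$r_{J,A}(G_{J,A}\ell,\cdot)=\ell$. Define $G_h\ell:=\hat z_h$, where $z_h\in Z^h$
solves
\begin{equation}\label{eq:Gh}
 r_h(z_h,\xi_h)=\ell(\hat\xi_h)\qquad\forall\xi_h\in Z^h .
\end{equation}

\begin{definition}\label{def:lim}
An admissible sequence \emph{has the limit} $(J,A)$ if $J_h\to J$ weakly-$*$ in
$L^\infty(\Gamma)$ and $G_h\ell\to G_{J,A}\ell$ weakly in $Z$ for every $\ell\in Z^*$.
\end{definition}

The limit is unique, because $J$ and $G_{J,A}$ determine $A$.

\begin{theorem}\label{thm:limit}
Every admissible sequence has a subsequence with a limit. If a sequence has the
limit $(J,A)$, the following hold.
\begin{itemize}
\item[(a)] $A\le JI$ and $\det A\ge1$ a.e. In particular $1\le J\le L^2$ and
$A\ge J^{-1}I$.
\item[(b)] In case {\rm(EX)}, $\det A=1$ a.e.
\item[(c)] For every $z$ in a dense subspace $\mathcal D$ of $Z$ there are
$z_h\in Z^h$ with $z_h\wto z$ and the following property. If $\xi_h\in Z^h$ and
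$\xi_h\wto\xi$ along a subsequence, then along that subsequence
\begin{equation}\label{eq:local}
 r_h(z_h,\xi_h)\to r_{J,A}(z,\xi),\qquad
 \int_{\Gamma_h}\chi\,z_h\cdot\bar\xi_h\to\int_\Gamma\chi\,Az\cdot\bar\xi
 \quad\forall\chi\in C(\R^3).
\end{equation}
\item[(d)] Let $V\in\R^3$ and $m\in L^\infty(\Gamma)$ satisfy
$\int_{\Gamma_h}\chi|\gamma_T^hV|^2\to\int_\Gamma\chi m$ for all $\chi\in C(\R^3)$.
Then $A\gamma_TV\cdot\gamma_TV\le m$ a.e.
\end{itemize}
\end{theorem}

\begin{proof}
The operators $G_h:Z^*\to Z$ are uniformly bounded. So, along a subsequence,
$J_h\to J$ weakly-$*$ and $G_h\ell\to G\ell$ weakly for all $\ell$. We show that these
two properties imply $G=G_{J,A}$ for some $A$, together with (a)--(d).

\emph{Step 1: $G$ is an isomorphism.} With $z_h$ as in \eqref{eq:Gh} we have
$r_h(z_h,z_h)\to\ell(G\ell)$. Given $\xi\in Z$, take $V_m$ from
Lemma~\ref{lem:geo}(a) and test \eqref{eq:Gh} with $\gamma_T^h\Pi_hV_m$. Apply the
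Cauchy--Schwarz inequality and Lemma~\ref{lem:geo}(b), and let $h\to0$ and then
$m\to\infty$. This gives $|\ell(\xi)|^2\lesssim\ell(G\ell)\|\xi\|_Z^2$. So $G$ is
coercive, hence an isomorphism. Consequently $\mathcal D:=G(L_t^2(\Gamma))$ is dense
in $Z$ and in $L^2_t(\Gamma)$.

\emph{Step 2: the two terms converge separately.} Let $z=G\ell\in\mathcal D$, let
$z_h$ solve \eqref{eq:Gh}, and put $q_h=\curlh z_h$. Since $\ell\in L_t^2(\Gamma)$,
Lemma~\ref{lem:curl} applies. By \eqref{eq:pull}, each limit point $q$ of
$q_h\circ\Phi_h$ satisfies $Jq=\curlS z$. Hence
\[
 q_h\circ\Phi_h\to q=J^{-1}\curlS z\ \text{ in }L^2(\Gamma),\qquad q\in H^1(\Gamma).
\]
If $\xi_h\in Z^h$ and $\xi_h\wto\xi$, possibly along a further subsequence, then
\begin{equation}\label{eq:curlterm}
 (q_h,\curlh\xi_h)_{\Gamma_h}=(q_h\circ\Phi_h,\curlS\hat\xi_h)_\Gamma
 \to(q,\curlS\xi)_\Gamma .
\end{equation}
By \eqref{eq:Gh} it follows that $(z_h,\xi_h)_{\Gamma_h}\to(\sigma,\xi)_\Gamma$, where
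$\sigma:=\beta^{-1}(\ell-\alpha\nabla_\Gamma q\times n)\in L_t^2(\Gamma)$. Applying this
to the fields $\eta_h$ of Lemma~\ref{lem:cut}, we obtain
\begin{equation}\label{eq:sigma}
 \int_{\Gamma_h}\chi\,z_h\cdot\bar\xi_h\to\int_\Gamma\chi\,\sigma\cdot\bar\xi
\end{equation}
for smooth $\chi$, and then for continuous $\chi$.

\emph{Step 3: $\sigma$ depends pointwise on $z$.} Let $V\in\mathbb C^3$ be constant, so
that $\gamma_T^hV\in Z^h$. For $\chi\ge0$, expand
$\int_{\Gamma_h}\chi|z_h-\gamma_T^hV|^2\ge0$ and use \eqref{eq:sigma} and
\eqref{eq:area}. This gives
\begin{equation}\label{eq:point}
 \sigma\cdot\bar z-2\operatorname{Re}(\sigma\cdot\bar V)+J|V|^2\ge0\quad\text{a.e.}
\end{equation}
Using a countable dense set of $V$, we see that the null set can be taken
independent of $V$. The choice $V=\sigma(x)/J(x)$ yields
$|\sigma|^2\le J\,\sigma\cdot\bar z$, and so $|\sigma|\le J|z|$ a.e.

The linear map $z\mapsto\sigma$ therefore extends from $\mathcal D$ to a bounded
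operator on $L_t^2(\Gamma)$ obeying the same pointwise inequalities. The bound
$|\sigma|\le J|z|$ implies that it commutes with multiplication by indicator
functions. It is thus multiplication by a matrix field $A$, and $0\le A\le JI$. It
commutes with complex conjugation, so $A$ is real and symmetric.

Now \eqref{eq:curlterm} and \eqref{eq:sigma} give (c). Under the hypothesis of (d),
\eqref{eq:point} holds with $m$ in place of $J|V|^2$. By density it then holds for
all $z\in L_t^2(\Gamma)$, and $z=\gamma_TV$ gives (d).

\emph{Step 4: the determinant.} For real $z,z'\in\mathcal D$, the corresponding fields
$z_h,z_h'$ are real and satisfy $2(z_h\times z_h')\cdot n_h\le|z_h|^2+|z_h'|^2$. By
Lemma~\ref{lem:geo}(c) and \eqref{eq:local},
\[
 2(z\times z')\cdot n\le Az\cdot z+Az'\cdot z'\quad\text{a.e.}
\]
This extends to all real $z,z'\in L^2_t(\Gamma)$. Let $(t_1,t_2)$ be a measurable,
positively oriented, orthonormal eigenframe of $A$, with eigenvalues $a_1,a_2$.
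Taking $z=st_1$ and $z'=s^{-1}t_2$ gives $2\le s^2a_1+s^{-2}a_2$ for all rational
$s>0$. Hence $a_1a_2\ge1$, which proves (a) and shows that $(J,A)$ is a pair. By
\eqref{eq:Gh}, \eqref{eq:local} and Lemma~\ref{lem:geo}, we have
$r_{J,A}(G\ell,\cdot)=\ell$ for $\ell\in L^2_t(\Gamma)$. So $G=G_{J,A}$.

\emph{Step 5: case {\rm(EX)}.} Take $\ell=n\times\gamma_TW$ with $W$ real and smooth.
Testing \eqref{eq:Gh} with a surface gradient gives
\[
 \beta|(z_h,\nabla_{\Gamma_h}\varphi)_{\Gamma_h}|
 =|(n\cdot\curl W,\varphi\circ\Phi_h)_\Gamma|\lesssim\|\varphi\|_{\Gamma_h}.
\]
Thus $\xi_h:=n_h\times z_h$ is bounded in $Z(\Gamma_h)=Z^h$. Let $\xi$ be a weak
limit point. For real $z'\in\mathcal D$, pass to the limit in the identities
\[
 z_h'\cdot z_h=(z_h'\times\xi_h)\cdot n_h,\qquad
 z_h'\cdot\xi_h=(z_h\times z_h')\cdot n_h .
\]
The first gives $\xi=n\times Az$. The second then gives
$(\det A)\,(z\times z')\cdot n=(z\times z')\cdot n$. Since $z$ and $z'$ range over
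dense sets of real fields, $\det A=1$.
\end{proof}

\subsection{Limit of the optimal controls}

Given a pair $(J,A)$, set
\[
 b(z,\xi):=(Sz,S\xi)_\Omega+r_{1,I}(z,\xi),\qquad
 b_*(z,\xi):=(Sz,S\xi)_\Omega+r_{J,A}(z,\xi).
\]
Let $z_*$ minimize $\frac12\|Sz-u_d\|_\Omega^2+\frac12r_{J,A}(z,z)$ over $Z$. The
controls $z_\circ$ and $z_*$ are characterized by
\begin{equation}\label{eq:opt}
 b(z_\circ,\xi)=(u_d,S\xi)_\Omega=b_*(z_*,\xi)\qquad\forall\xi\in Z .
\end{equation}

\begin{theorem}\label{thm:conv}
Let an admissible sequence have the limit $(J,A)$. For every target,
$z_h^\circ\wto z_*$, the states $u_h^\circ$ converge to $Sz_*$ in the sense of
Lemma~\ref{lem:state}, and $r_h(z_h^\circ,z_h^\circ)\to r_{J,A}(z_*,z_*)$.
\end{theorem}

\begin{proof}
Comparison with the zero control gives
$r_h(z_h^\circ,z_h^\circ)\le\|u_d\|_{\R^3}^2$. Let $y$ be a weak limit point of
$z_h^\circ$. For $z\in\mathcal D$, test \eqref{eq:opth} with the fields $z_h$ of
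Theorem~\ref{thm:limit}(c). By Lemma~\ref{lem:state}, and by \eqref{eq:local} with
$\xi_h=z_h^\circ$, we get $b_*(y,z)=(u_d,Sz)_\Omega$. Hence $y=z_*$. The states
converge by Lemma~\ref{lem:state}. The last claim follows from
$r_h(z_h^\circ,z_h^\circ)=(u_d-u_h^\circ,u_h^\circ)_{\Omega_h}$ and \eqref{eq:opt}.
\end{proof}

\section{Error of the discrete problem}\label{s:lower}

\subsection{Exact worst-case error of the limit}

We call $\|z\|_b:=b(z,z)^{1/2}$ the energy norm. Suprema over $u_d$ are taken over
targets in $C_c^\infty(\Omega)$ with $z_\circ\ne0$.

\begin{theorem}\label{thm:exact}
Let an admissible sequence have the limit $(J,A)$, and put
$\rho=\|J\|_{L^\infty(\Gamma)}$. Then
\[
 \sup_{u_d}\frac{\|z_*-z_\circ\|_b}{\|z_\circ\|_b}=\rho-1 .
\]
Moreover, every norm $N$ on $Z$ with $N(z)\lesssim\|z\|_Z$ satisfies
\[
 \sup_{u_d}\frac{N(z_*-z_\circ)}{N(z_\circ)}\ge\rho-1 .
\]
\end{theorem}

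\begin{proof}
Define $T:Z\to Z$ by $b_*(Tz,\xi)=b(z,\xi)$ for all $\xi$. Then $z_*=Tz_\circ$ by
\eqref{eq:opt}, and $T$ is self-adjoint with respect to $b$. If $\xi$ is
$b$-orthogonal to all the controls $z_\circ$, then $S\xi=0$ by \eqref{eq:opt}, so
$\xi=0$. These controls are therefore dense, and both suprema may be taken over all
$z_\circ\in Z\setminus\{0\}$.

Theorem~\ref{thm:limit}(a) gives $\rho^{-1}b\le b_*\le\rho\,b$. So the spectrum of $T$
lies in $[\rho^{-1},\rho]$. We claim that it contains $\rho$. Let $0<\epsilon<1$.
Choose an orthonormal sequence $(q_m)$ in $L^2(\Gamma)$, vanishing outside
$\{J>\rho-\epsilon\}$ and with zero mean on each component of $\Gamma$. Solve
$-\Delta_\Gamma\psi_m=q_m$ and put $y_m=\nabla_\Gamma\psi_m\times n$, so that
$\curlS y_m=q_m$. Since $q_m\to0$ in $H^{-1}(\Gamma)$, we have $y_m\to0$ in
$L^2_t(\Gamma)$ and weakly in $Z$. Hence $Sy_m\to0$, and
\[
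 b(y_m,y_m)\to\alpha,\qquad\limsup_mb_*(y_m,y_m)\le\frac{\alpha}{\rho-\epsilon}.
\]
Thus the bottom of the spectrum of $T^{-1}$ is $\rho^{-1}$, as claimed. Since
$1-\rho^{-1}\le\rho-1$, the operator $T-I$ has energy norm $\rho-1$.

Suppose now that $N(Tz-z)\le cN(z)$ for all $z$, with $c<\rho-1$. Then
$N((T-\rho)z)\ge(\rho-1-c)N(z)$. Fix $0<\delta<\rho-1-c$, and take $y\ne0$ in the
spectral subspace of $T$ for $[\rho-\delta,\rho]$. For every $m$,
\[
 (\rho-1-c)^mN(y)\le N\bigl((T-\rho)^my\bigr)\le C\delta^m\|y\|_b ,
\]
with $C$ independent of $m$. So $N(y)=0$, a contradiction.
\end{proof}

\begin{remark}
Let $\mathcal J$ be the reduced cost of \eqref{eq:ocp}. Since
$\mathcal J(z)-\mathcal J(z_\circ)=\frac12\|z-z_\circ\|_b^2$, the first assertion reads
\[
 \sup_{u_d}\frac{\mathcal J(z_*)-\mathcal J(z_\circ)}{\mathcal J(0)-\mathcal J(z_\circ)}
 =(\rho-1)^2 .
\]
If $\rho>2$, there are thus smooth targets for which the limit control is worse
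than the zero control.
\end{remark}

\subsection{Lower bound and criterion for convergence}

\begin{theorem}\label{thm:main}
Every admissible sequence satisfies \eqref{eq:main}. The optimal states converge to
$u_\circ$ in $L^2(\R^3)$ for every target if and only if $|\Gamma_h|\to|\Gamma|$. In
that case their curls converge too, $z_h^\circ\wto z_\circ$, and
\begin{equation}\label{eq:strong}
 r_h(z_h^\circ-\gamma_T^hV,z_h^\circ-\gamma_T^hV)\to
 r_{1,I}(z_\circ-\gamma_TV,z_\circ-\gamma_TV)\qquad\forall V\in C_c^\infty(\R^3).
\end{equation}
\end{theorem}

When $\Omega_h=\Omega$, property \eqref{eq:strong} is strong convergence in $Z$. So the
theorem contains the convergence result of \cite[Sec.~4.5]{AD}.

\begin{proof}
Choose a subsequence that has a limit $(J,A)$ and along which $|\Gamma_h|$ tends to
its upper limit. By \eqref{eq:area}, that upper limit is
$\int_\Gamma J\le\rho|\Gamma|$. Theorem~\ref{thm:conv} and Theorem~\ref{thm:exact},
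with $N(z)=\|Sz\|_\Omega$, give \eqref{eq:main}. Since every limit has $J\ge1$, we
also have $\liminf_h|\Gamma_h|\ge|\Gamma|$. So convergence of the states for all
targets forces $|\Gamma_h|\to|\Gamma|$.

Conversely, let $|\Gamma_h|\to|\Gamma|$. By Theorem~\ref{thm:limit}(a), the limit of
any subsequence has $J=1$, and then $A=I$. So the whole sequence has the limit
$(1,I)$, and Theorem~\ref{thm:conv} applies with $z_*=z_\circ$.

It remains to expand \eqref{eq:strong}. The term quadratic in $z_h^\circ$ converges by
Theorem~\ref{thm:conv}. The mixed terms converge by \eqref{eq:opth} with
$\xi_h=\gamma_T^h\Pi_hV$ and Lemma~\ref{lem:state}. The last term is
$\alpha\|n_h\cdot\curl V\|^2_{\Gamma_h}+\beta\|n_h\times V\|^2_{\Gamma_h}$. For a smooth
real field $\nu$, the divergence theorem and \eqref{eq:area} give
$\|n_h-\nu\|_{\Gamma_h}\to\|n-\nu\|_\Gamma$. Replacing $n_h$ by $\nu$, using
\eqref{eq:area}, and letting $\nu\to n$ in $L^2(\Gamma)$ shows that this term has the
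required limit.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Periodic corrugations}

Let $f$ be a real Lipschitz function on $\R^2$, periodic with respect to a lattice,
and let $\langle\cdot\rangle$ denote the mean over a period. Put
$J_f=(1+|\nabla f|^2)^{1/2}$ and $A_f=J_f(I+\nabla f\otimes\nabla f)^{-1}$, so that
$\det A_f=1$. Define the symmetric matrix $A_f^0$ by
\[
 A_f^0p\cdot p=\min_{w\text{ periodic}}
 \bigl\langle A_f(p+\nabla w)\cdot(p+\nabla w)\bigr\rangle,\qquad p\in\R^2 .
\]
This is the classical homogenized matrix; cf.~\cite{DEPS}. We check that it agrees
with the limit of Definition~\ref{def:lim}.

\begin{lemma}\label{lem:per}
We have $\det A_f^0=1$. Let a sequence of kind {\rm(EX)} have the limit $(J,A)$.
Suppose that, in an open set $O$ and in suitable Cartesian coordinates, $\Omega$ is
$\{x_3<0\}$ and $\Omega_h$ is a translate of $\{x_3<hf(x'/h)\}$. Then
$J=\langle J_f\rangle$ and $A=A_f^0$ on $\Gamma\cap O$.
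\end{lemma}

\begin{proof}
Let $R$ be the rotation $e_3\times{}$ of the plane, and let $w$ be the minimizer for
$p$. The flux $A_f(p+\nabla w)$ is divergence free with mean $A_f^0p$. Hence
$RA_f(p+\nabla w)=p'+\nabla w'$, with $p'=RA_f^0p$ and $w'$ periodic. Since
$A_fRA_f=R$, the field $A_f(p'+\nabla w')=R(p+\nabla w)$ is divergence free. So
$A_f^0RA_f^0p=Rp$ for all $p$, which means $\det A_f^0=1$.

The formula for $J$ follows from \eqref{eq:area}. On $\Gamma_h\cap O$ consider
$\varphi_h=p\cdot x'+hw(x'/h)$ and $\psi_h=p'\cdot x'+hw'(x'/h)$, with $w$ and $w'$
translated like $f$. The relation between $w$ and $w'$ says that
$\nabla_{\Gamma_h}\psi_h=n_h\times\nabla_{\Gamma_h}\varphi_h$. Thus, for $z_h$ as in
Theorem~\ref{thm:limit}(c) and $\chi\in C_c(O)$,
\[
 \int_{\Gamma_h}\chi\,z_h\cdot\nabla_{\Gamma_h}\varphi_h
 =\int_{\Gamma_h}\chi\,(z_h\times\nabla_{\Gamma_h}\psi_h)\cdot n_h .
\]
Multiply $\varphi_h$ and $\psi_h$ by a function in $C_c^\infty(O)$ that equals one near
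the support of $\chi$. The pullbacks of the products are bounded in $H^1(\Gamma)$ and
converge in $L^2(\Gamma)$. So their gradients converge weakly, to $p$ and $p'$ on the
support of $\chi$. By \eqref{eq:local} and Lemma~\ref{lem:geo}(c),
$Az\cdot p=(z\times p')\cdot e_3=z\cdot A_f^0p$ on $\Gamma\cap O$ for all
$z\in\mathcal D$.
\end{proof}

\subsection{Voxel meshes}

In this subsection $\Omega$ is convex and invariant under the three reflections
$x_i\mapsto-x_i$. Let $\Omega_h$ be the interior of the union of the closed cubes of
the grid $h\mathbb Z^3$ that lie in $\overline\Omega$. Equivalently,
\begin{equation}\label{eq:vox}
 \Omega_h=\bigcup_{a\in\Lambda_h}\prod_{i=1}^3(-a_i,a_i),\qquad
 \Lambda_h:=\{h,2h,\dots\}^3\cap\overline\Omega .
\end{equation}
The \emph{standard mesh} cuts each cube into six tetrahedra around its diagonal in
the direction $(1,1,1)$. It cuts each boundary square into two right triangles.

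\begin{lemma}\label{lem:vox}
For small $h$, the sets $\Omega_h$ are Lipschitz polyhedra, and there are maps
$\Phi_h$ as in Definition~\ref{def:adm}.
\end{lemma}

\begin{proof}
Membership in $\Omega_h$ depends monotonically on the numbers $\max(|x_i|,h/2)$. Given
$y\in\Gamma_h$, choose signs $s_i$ with $s_iy_i\ge0$. Near $y$ these numbers equal
$\max(s_ix_i,h/2)$. So $\Omega_h$ is locally stable under translation by an orthant,
and it is a Lipschitz subgraph in the direction $(s_1,s_2,s_3)$.

We move $\Gamma$ to $\Gamma_h$ along the flow $\Theta_t$ of
$\dot x_i=\max(-1,\min(1,x_i/h))$. This flow has speed at most $\sqrt3$, and
$\Theta_t$ is $e^{|t|/h}$-Lipschitz. Let $\lambda(r)=r-h$ for $r\ge h$ and
$\lambda(r)=h\log(r/h)$ for $0\le r<h$, with $\lambda(0)=-\infty$. For $x\ne0$ put
\[
 \theta_h(x):=\min_{a\in\Lambda_h}\max_i\bigl(\lambda(|x_i|)-\lambda(a_i)\bigr).
\]
Then $\theta_h\circ\Theta_t=\theta_h+t$, $\Omega_h\setminus\{0\}=\{\theta_h<0\}$ and
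$\Gamma_h=\{\theta_h=0\}$. Since $\lambda(a_i)\ge0$, the function
$\max(\theta_h,-ch)$ is $e^c$-Lipschitz for every $c>0$.

Let $|\cdot|_\Omega$ be the norm with unit ball $\Omega$. It is monotone in each
$|x_i|$. While $|x_i|\le M$, where $M\ge h$, the flow satisfies
$\frac{d}{dt}|x_i|\ge|x_i|/M$. Hence $\log|\Theta_tx|_\Omega$ grows at a rate at least
$1/M$ in the cube $[-M,M]^3$. For $x\ne0$ there is therefore a unique $\theta(x)$ with
$\Theta_{-\theta(x)}x\in\Gamma$, and
\begin{equation}\label{eq:theta}
 |\theta(x)|\lesssim\operatorname{dist}(x,\Gamma)
 \qquad\text{if }\tfrac12\le|x|_\Omega\le2 .
\end{equation}
We have $\theta(y)-\theta(x)=\theta(\Theta_{-\theta(x)}y)$. So, by \eqref{eq:theta},
$\theta$ is locally Lipschitz on $\{|\theta|<ch\}$ with a constant $\lesssim e^c$.

The function $\tau=\theta-\theta_h$ is constant on trajectories. Every nonzero
trajectory meets $\Gamma_h$, which lies within $\sqrt3h$ of $\Gamma$. Thus
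\eqref{eq:theta} gives $|\tau|\le c_0h$ with $c_0$ independent of $h$. Put
$\eta(t)=\max(0,1-|t|/(2c_0h))$ and
\[
 \Phi_h(x):=\Theta_{\eta(\theta(x))\tau(x)}\,x,\qquad\Phi_h(0):=0 .
\]
On a trajectory with coordinate $t=\theta$, this is the map $t\mapsto t+\tau\eta(t)$.
It has slopes in $[\frac12,\frac32]$, is the identity for $|t|\ge2c_0h$, and sends
$\{\theta<0\}$ onto $\{\theta_h<0\}$. Hence $\Phi_h$ is a bijection with
$\Phi_h(\Omega)=\Omega_h$.

Both $\Phi_h$ and its inverse follow the flow for a time at most $c_0h$. That time is
a uniformly Lipschitz function of $(\theta,\tau)$, and it vanishes for
$|\theta|\ge2c_0h$. So both maps are locally, hence globally, Lipschitz with a constant
independent of $h$. Finally, $|\Phi_h-\mathrm{id}|\le\sqrt3c_0h$.
\end{proof}

\begin{theorem}\label{thm:vox}
Consider an admissible sequence with the domains \eqref{eq:vox}. The limit of any
subsequence has
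\[
 J=|n_1|+|n_2|+|n_3| .
\]
In particular $\rho=\sqrt3$ for the ball. In the following cases the whole sequence
has a limit.
\begin{itemize}
\item[(a)] Let $\Omega$ be a circular cylinder with axis $e_3$. For {\rm(EX)}, and for
{\rm(FE)} with any degrees, $\rho=\sqrt2$, $A=I$ on the lids, and
$A=J^{-1}t\otimes t+J\,e_3\otimes e_3$ on the lateral surface, where $t=e_3\times n$.
\item[(b)] Let $\Omega=\{|x_1|+|x_2|+|x_3|<1\}$, so that $J=\sqrt3$. For {\rm(EX)},
$A=I$. For {\rm(FE)} on the standard mesh with $j=0$ and any $k$,
$A=\frac2{\sqrt3}I$.
\end{itemize}
\end{theorem}

\begin{proof}
On $\Gamma_h$ we have $n_{h,i}^2=\operatorname{sgn}(x_i)n_{h,i}$, and on $\Gamma$ we have
$|n_i|=\operatorname{sgn}(x_i)n_i$. For smooth $\chi$, the divergence theorem on the two
halves $\{\pm x_i>0\}$ gives
\begin{equation}\label{eq:ni}
 \int_{\Gamma_h}\chi n_{h,i}^2
 =\int_{\Omega_h}\operatorname{sgn}(x_i)\,\partial_i\chi+2\int_{\Omega_h\cap\{x_i=0\}}\chi
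 \ \to\ \int_\Gamma\chi|n_i| .
\end{equation}
Summing over $i$ gives the formula for $J$. By Theorem~\ref{thm:limit} it remains to
identify $A$ along any subsequence that has a limit.

(a) On the lids $J=1$, so $A=I$. On each open quarter of the lateral surface, the
vector $V=(-\operatorname{sgn}n_2,\operatorname{sgn}n_1,0)$ is constant and
$\gamma_TV=Jt$. Since $n_{h,i}n_{h,l}=0$ for $i\ne l$, \eqref{eq:ni} shows that
Theorem~\ref{thm:limit}(d) applies with $m=J|V|^2-\sum_i|n_i|V_i^2$. On that quarter
$m=J$, so $At\cdot t\le J^{-1}$. By Theorem~\ref{thm:limit}(a), $t$ is an eigenvector
with eigenvalue $J^{-1}$, and the other eigenvalue is $J$.

(b) We work in the open positive octant; the argument in the others is the same.
There $\Gamma_h$ consists of the three upper faces of the cubes whose top corner $a$
satisfies $a_1+a_2+a_3=h\lfloor1/h\rfloor$. This is a periodic Lipschitz graph over the
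face of $\Omega$. It is invariant under cyclic permutation of the coordinates, which
is a rotation by $2\pi/3$. So $A_f^0$ is a multiple of the identity, and
Lemma~\ref{lem:per} gives $A=I$ in case (EX).

For (FE), let $\mathbf 1=(1,1,1)$ and let $V\in\R^3$ be orthogonal to $\mathbf 1$. Choose
$W\in\R^3$ with $\mathbf 1\times W=2V$, and put $Y_h=\gamma_T^hV-n_h\times W$. Two
adjacent squares of $\Gamma_h$ are never coplanar, since their top corners have the
same coordinate sum. So the squares meeting at a grid edge $E$ parallel to $e_l$ have
the other two basis vectors as normals. The two values of $Y_h\cdot e_l$ at $E$
therefore add up to
\begin{equation}\label{eq:cancel}
 2V_l-(\mathbf 1\times W)\cdot e_l=0 .
\end{equation}

Let $z_h$ be as in Theorem~\ref{thm:limit}(c), and let $\chi$ be smooth with compact
support in the octant. On each triangle $F$, expand $z_h\cdot Y_h$ in the directions of
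the two legs. Since $j=0$, the component $z_h\cdot e_l$ has a constant value $c_E$ on a
leg $E$ parallel to $e_l$, and this value is the same from both sides. Also
$|\nabla z_h|\lesssim|\curlh z_h|$ on $F$. With $x_E$ the midpoint of $E$, it follows
that
\[
 \int_F\chi\,z_h\cdot e_l=\frac{h^2}2\chi(x_E)\,c_E
 +O\bigl(h^2(\|z_h\|_F+\|\curlh z_h\|_F)\bigr).
\]
Multiply by $Y_h\cdot e_l$ and sum over the $O(h^{-2})$ triangles and their legs. The
main terms cancel by \eqref{eq:cancel}, so $\int_{\Gamma_h}\chi\,z_h\cdot Y_h=O(h)$. By
\eqref{eq:local} and Lemma~\ref{lem:geo}(c),
\[
 Az\cdot V=z\cdot(n\times W)=\tfrac2{\sqrt3}\,z\cdot V\qquad\forall z\in\mathcal D,
\]
because $n=\mathbf 1/\sqrt3$.
\end{proof}

\begin{remark}
On the octahedron the lowest order scheme can be repaired. Running it on the standard
mesh with the parameters $(\sqrt3\,\alpha,\frac{\sqrt3}2\beta)$ gives states that converge
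to $u_\circ$, by Theorems~\ref{thm:conv} and~\ref{thm:vox}(b). The two parameters have to
be corrected in opposite directions.
\end{remark}

\subsection{Approximations with a prescribed limit}

Let $g$ be a bounded measurable field of real symmetric maps of the tangent planes
with $g\ge I$, and put
\begin{equation}\label{eq:g}
 J=\sqrt{\det g},\qquad A=Jg^{-1}.
\end{equation}
Then $r_{J,A}$ is the regularization in \eqref{eq:cost}, computed in the Riemannian metric
$g$. The pairs \eqref{eq:g} are exactly those with $\det A=1$ and $A\le JI$.

\begin{theorem}\label{thm:metric}
Let $\Omega$ be a Lipschitz polyhedron and let $0\le j\le k$. For every such $g$ there is
an admissible sequence of polyhedra, with quasi-uniform meshes, that has the limit
\eqref{eq:g} both in case {\rm(FE)} and in case {\rm(EX)}. Conversely, every limit in
case {\rm(EX)} has the form \eqref{eq:g}.
\end{theorem}

\begin{proof}
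The converse is Theorem~\ref{thm:limit}(a),(b), with $g=JA^{-1}$. For the construction,
note that the convergence of $(J_h,G_h)$ in Definition~\ref{def:lim} is metrizable on
bounded sets. So we may take diagonal sequences, as long as the bi-Lipschitz constants
stay bounded. Let $\rho=\|J\|_{L^\infty(\Gamma)}$.

\emph{Step 1: constant pairs.} Let $1\le J_0\le\rho$ and $s\in[J_0^{-1},J_0]$. We find a
smooth periodic $f$ with
\[
 \langle J_f\rangle=J_0,\qquad A_f^0=\operatorname{diag}(s,s^{-1}),\qquad|\nabla f|\le3\rho .
\]
If $J_0=1$, take $f=0$. Otherwise consider $f=a_1\sin y_1+a_2\sin y_2$ with
$a_1,a_2\ge0$. The mean $\langle J_f\rangle$ is continuous in $(a_1,a_2)$ and increases
strictly from $1$ to $\infty$ along rays. So its level set for $J_0$ is an arc joining
the two axes. On this arc $a_i\le\pi J_0/2$, which gives the gradient bound.

The matrix $A_f^0$ is continuous in $(a_1,a_2)$ and has determinant one. It is diagonal,
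because $f$ is even about $y_1=\pi/2$. If $a_2=0$, then
$A_f=\operatorname{diag}(J_f^{-1},J_f)$ depends only on $y_1$, so $(A_f^0)_{11}=J_0^{-1}$.
If $a_1=0$, then $(A_f^0)_{11}=J_0$ by symmetry. The intermediate value theorem provides
$f$.

\emph{Step 2: smooth deformations.} Let $\delta>0$. By the theorems of Lebesgue and
Vitali, there are finitely many disjoint closed squares $Q_i$ in the open faces of
$\Omega$, and values $(J_i,A_i)$ taken by $(J,A)$ on $Q_i$, such that $J_i\le\rho$ and
\[
 \Bigl|\Gamma\setminus\bigcup_iQ_i\Bigr|+\sum_i\int_{Q_i}\bigl(|J-J_i|+|A-A_i|\bigr)<\delta .
\]
Choose $f_i$ for $(J_i,A_i)$ by Step~1, in coordinates $x'$ of the face that diagonalize
$A_i$. Let $\nu_i$ be the outer normal of that face. Take
$\chi_i\in C_c^\infty(\R^3;[0,1])$ with disjoint supports, equal to one near $Q_i$, and set
\[
 \Phi_\epsilon(x)=x+\epsilon\sum_i\chi_i(x)f_i(x'/\epsilon)\,\nu_i .
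\]
On the support of $\chi_i$ we have $D\Phi_\epsilon=I+\chi_i\nu_i\otimes\nabla f_i+O(\epsilon)$.
The leading part is a shear, since $\nabla f_i\perp\nu_i$. For small $\epsilon$, the map
$\Phi_\epsilon$ is thus a proper local diffeomorphism of $\R^3$, hence a diffeomorphism.
It is $L_0$-bi-Lipschitz with $L_0=2+3\rho$.

By Theorem~\ref{thm:limit} and Lemma~\ref{lem:per}, the (EX) problems on
$\Phi_\epsilon(\Omega)$ have a limit $(J',A')$ along some sequence $\epsilon\to0$. It
equals $(J_i,A_i)$ on $Q_i$ and obeys Theorem~\ref{thm:limit}(a) with $L=L_0$. As
$\delta\to0$, these pairs tend to $(J,A)$ in measure with uniform bounds. So
$G_{J',A'}\ell\to G_{J,A}\ell$ in $Z$ for every $\ell$. A diagonal choice gives smooth
$L_0$-bi-Lipschitz diffeomorphisms $\Psi_m\to\mathrm{id}$ whose (EX) problems have the
limit $(J,A)$.

\emph{Step 3: polyhedra.} Fix a shape regular, quasi-uniform family of meshes
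$\mathcal T_h$ of $\Omega$, and fix $m$. The nodal piecewise affine interpolant of $\Psi_m$
converges to $\Psi_m$ in $W^{1,\infty}(\Omega)$. Extending the difference to $\R^3$, we
obtain maps $\Psi_{m,h}$ that are affine on each element and satisfy
$\|\Psi_{m,h}-\Psi_m\|_{W^{1,\infty}(\R^3)}\to0$. For small $h$ they are
$2L_0$-bi-Lipschitz bijections.

Smooth diffeomorphisms and sufficiently small Lipschitz perturbations of the identity
map a given Lipschitz domain to a Lipschitz domain. So $\Psi_{m,h}(\Omega)$ is a
Lipschitz polyhedron for small $h$. Its mesh $\Psi_{m,h}(\mathcal T_h)$ is shape regular
and quasi-uniform, with constants independent of $m$ and $h$.

As $h\to0$, the Jacobians and the coefficients of the pulled back forms $r_h$ converge
uniformly to those for $\Psi_m$. The pullback of the (FE) control space is the
N\'ed\'elec trace space of $\mathcal T_h$ on $\Gamma$. These spaces approximate every
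element of $Z$ in norm, by Lemma~\ref{lem:geo}(a). By C\'ea's lemma, the operators $G_h$
for both (FE) and (EX) converge strongly to the (EX) operator for $\Psi_m$. Choosing
$h=h_m$ small enough completes the proof.
\end{proof}

\begin{remark}
The metric $g=tI$, $t\ge1$, gives $J=t$ and $A=I$. So arbitrarily small wrinkles on a
polyhedron can divide $\alpha$ by any factor $t\ge1$ and leave $\beta$ unchanged. For
these sequences the error in Theorem~\ref{thm:exact} equals the relative area excess
$t-1$.

Theorem~\ref{thm:vox}(b) shows that $\det A>1$ can occur in case {\rm(FE)}. We have not
determined which pairs with $\det A>1$ arise. Nor do our results cover $\beta=0$, or
domains without a uniform bi-Lipschitz bound.
\end{remark}

\end{document}
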